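# A One-Third Threshold for Angular Constraints on Linearly Many Components in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular constraints diversify a latent space model by bounding the absolute cosine between any two of its $m$ components in $\mathbb R^d$ by a number $\tau$. They are nonconvex and are enforced by local methods. We study when the constraints themselves can trap such a method, assuming that $m\le Cd$ for a fixed $C$ and that $d$ is large.

We prove that at every local minimizer of the largest absolute cosine, that cosine is at most $1/3+o(1)$. The same bound holds at every second-order stationary point of the $\ell_p$ cosine penalty, uniformly over $p\ge3$. The constant is sharp for $C\ge2$. Consequently the feasible set is connected for each fixed $\tau>1/3$, whereas it is disconnected at $\tau=1/3$ once $m\ge2d-2$. For infinitesimally rigid minimizers, the only possible positive limiting values are $1/3,1/5,1/7,\dots$, and all of them occur when $C\ge2$. These results concern the constraints and penalties, not the data-fitting loss.

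## 1. Introduction

Latent space models (LSMs), including sparse coding and neural networks, describe data through a collection of weight vectors called components. Xie et al. (2017) regularize such models with angular constraints (ACs), which limit the absolute cosine between any two components to $\tau$. They bound the generalization error in terms of $\tau$ and train with a local algorithm based on ADMM.

Their analysis covers the whole feasible set, but a method that takes small feasible steps explores only one piece of it. If $m>d$, the components can press against one another so that no small motion lowers their largest cosine. We call such a configuration a *trap*. Traps can be far from optimal: random components have cosines of order $\sqrt{\log d/d}$, yet a classical arrangement of $2d-2$ lines is locked at cosine $1/3$. It is not evident that a larger overcompleteness $m/d$ could not produce traps at $0.75$, the value of $\tau$ that worked best in their phone recognition experiment, or even near $1$.

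We show that in high dimension it cannot. For every fixed bound on $m/d$ and all sufficiently large $d$, we obtain the following.

- No trap lies above $1/3+\epsilon$, however degenerate it is. The same holds for second-order stationary points of every $\ell_p$ cosine penalty with $p\ge3$.
- The feasible set is connected for fixed $\tau>1/3$. It is disconnected at $\tau=1/3$ if $m\ge2d-2$.
- Every infinitesimally rigid trap lies near $0$ or near the reciprocal of an odd integer. In the second case we describe its structure.

Section 2 discusses earlier work, Section 3 sets up the problem, and Section 4 states the results. Section 5 concludes. The main proofs are in the supplements.

## 2. Related Works

Penalties on the cosines between components are common in dictionary learning and neural networks (Ramirez et al., 2010; Bao et al., 2013; Liu et al., 2018). For the sum of squared cosines, Benedetto & Fickus (2003) prove that all local minimizers are global. Such minimizers can still contain duplicate components (Livezey et al., 2019), so that theorem does not control the largest cosine.

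Minimizing the largest absolute cosine is the line packing problem, which is usually attacked by numerical local search (Conway et al., 1996; Park et al., 2022). Fickus et al. (2018) certify local optimality for two infinite families. We use their observation that a vector with few contacts can be freed. Cohn et al. (2011) study the rigidity of particular spherical codes. We know of no earlier bound for all local minimizers at arbitrary fixed overcompleteness. Our equilibrium weights are the stresses of tensegrity theory (Connelly & Whiteley, 1996).

Odd reciprocals are familiar from equiangular lines. Neumann proved that more than $2d$ equiangular lines force the common cosine to be one (see Lemmens & Seidel, 1973). Balla et al. (2018) and Jiang et al. (2021) bound the number of equiangular lines at a fixed angle. Our examples are the standard constructions of that literature, and we borrow its use of Ramsey's theorem to extract a common direction. We do not assume equiangularity: the structure is derived from local optimality. The facts we use about vectors with nonpositive inner products go back to Rankin (1955).

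## 3. Methods

### 3.1. Constraints and Penalties

ACs depend only on directions, so a *configuration* is a tuple $\mathcal W=(w_1,\dots,w_m)$ of unit vectors in $\mathbb R^d$, with $m\ge2$. Put $G_{ij}=w_i\cdot w_j$ and

$$\mu(\mathcal W)=\max_{i<j}|G_{ij}|,\qquad R_p(\mathcal W)=\sum_{i<j}|G_{ij}|^p,\qquad \mathcal F_\tau=\{\mathcal W:\mu(\mathcal W)\le\tau\}.$$

The number $\mu$ is the *coherence*. A trap is a local minimizer of $\mu$, not necessarily strict. A *second-order stationary point* of $R_p$ has zero gradient and positive semidefinite Hessian on the product of spheres.

A *contact* is a pair with $|G_{ij}|=\mu$. A configuration that spans $\mathbb R^d$ and has $0<\mu<1$ is *rigid* (infinitesimally) if all velocities $v_i\perp w_i$ with

$$\operatorname{sgn}(G_{ij})\,(v_i\cdot w_j+w_i\cdot v_j)\le0\quad\text{on every contact}\tag{1}$$

have the form $v_i=Aw_i$ for one skew-symmetric matrix $A$.

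### 3.2. A Family of Traps

Fix integers $k,n\ge2$. Let $d=1+n(k-1)$ and $\tau_k=1/(2k-1)$. Split $\mathbb R^d$ orthogonally into the line of a unit vector $e_0$ and $n$ spaces of dimension $k-1$. In each of these spaces take the $k$ unit vertices $u$ of a centered regular simplex, and form the vectors $\sqrt{\tau_k}\,e_0+\sqrt{1-\tau_k}\,u$.

The resulting configuration $\mathcal W_{k,n}$ has $nk\le2d-2$ components. Its cosines are $-\tau_k$ within each group and $\tau_k$ between groups.

**Lemma 1** *The configuration $\mathcal W_{k,n}$ is rigid. If $\mathcal W$ is rigid, then every sufficiently close configuration with coherence at most $\mu(\mathcal W)$ is an orthogonal image of $\mathcal W$.*

*Proof.* Let $v$ satisfy (1) for $\mathcal W_{k,n}$, and put $\dot G_{ij}=v_i\cdot w_j+w_i\cdot v_j$. Let $y$ be $1$ on one group, $-1$ on another, and $0$ elsewhere. Then $\sum_i y_iw_i=0$, so $\sum_{i,j}y_iy_j\dot G_{ij}=0$. Every term is nonnegative by (1). Hence $\dot G=0$. Since the components span $\mathbb R^d$, the map $w_i\mapsto v_i$ extends to a skew-symmetric linear map.

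If the second claim fails, take counterexamples converging to $\mathcal W$, and replace each by its orthogonal image closest to $\mathcal W$. A limit of the normalized differences is a nonzero solution of (1) orthogonal to all $(Aw_i)_i$. This contradicts rigidity. ∎

## 4. Analysis

### 4.1. All Local Minimizers

**Theorem 1** *For all $C\ge1$ and $\epsilon>0$ there is $d_0$ such that the following holds whenever $d\ge d_0$ and $m\le Cd$. If $\mathcal W$ is a local minimizer of $\mu$, or a second-order stationary point of $R_p$ for some $p\ge3$, then*

$$\mu(\mathcal W)\le\tfrac13+\epsilon .$$

*If also $m\ge2d-2$, then $\mu$ has a local minimizer of value exactly $1/3$.*

Thus the worst trap already appears at twofold overcompleteness, and increasing $C$ does not raise its limiting value. The exponent $p$ may depend on $d$ arbitrarily. Some restriction on $m$ is necessary. For $d\ge4$ the root system $D_d$ is jammed (Cohn et al., 2011), which gives a trap of coherence $1/2$ with $d(d-1)$ components.

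The proof shows that the touching components form boundedly many clusters with only $O(d)$ contacts between them. Each cluster therefore admits many rotations that preserve these contacts to first order. Above $1/3$, we show that such rotations contradict second-order optimality. The main difficulty is that the equilibrium weights may differ by arbitrarily many orders of magnitude.

### 4.2. The Feasible Set

**Theorem 2** *For all $C\ge1$ and $\tau\in(1/3,1]$ there is $d_0$ such that, whenever $d\ge d_0$ and $m\le Cd$, the set $\mathcal F_\tau$ is path-connected and is the closure of $\{\mu<\tau\}$. If also $m\ge2d-2$, then $\mathcal F_{1/3}$ is disconnected.*

This is a statement about exact feasibility. The proof also shows that any trap can be escaped if the coherence may temporarily rise by $O(\sqrt{\log d/d})$.

### 4.3. Rigid Traps

**Theorem 3** *For all $C\ge1$ and $\epsilon>0$ there is $d_0$ with the following property. Let $\mathcal W$ be rigid, with $d\ge d_0$, $m\le Cd$ and $\mu(\mathcal W)\ge\epsilon$. Then for some integer $k\ge2$,*

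$$\Big|\mu(\mathcal W)-\frac1{2k-1}\Big|\le\epsilon .$$

*Moreover, after sign changes the components split into groups of size $k$. All cosines within a group equal $-\mu(\mathcal W)$, and the means of any two groups are within distance $\epsilon$.*

By Lemma 1, every $k\ge2$ occurs in arbitrarily high dimension when $C\ge2$.

### 4.4. Case Studies

**Sparse Coding** Representations with $k$ atoms are unique when $\mu<1/(2k-1)$ (Donoho & Elad, 2003). A dictionary covered by Theorem 3 sits at the edge of this guarantee and has disjoint sets of $k$ atoms with almost the same sum.

**Neural Networks** Suppose each layer has large fan-in $d$ and at most $Cd$ units. For $\tau>1/3$, any two feasible networks with nonzero weight vectors are joined by a path of feasible networks. For $\tau=1/3$, a layer containing $\mathcal W_{2,d-1}$ keeps all angles among those units along every feasible training path, whatever the loss.

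## 5. Conclusions

For linearly many components in high dimension, $1/3$ is the sharp level above which angular constraints have no traps. Below that level we have classified the limiting values of rigid traps only. Whether other traps can have other positive limiting values remains open. Our compactness arguments give no explicit $d_0$, and we do not claim convergence of ADMM or exclude local minima created by the training loss.

## Supplements

We argue by contradiction along sequences with $d\to\infty$ and $m\le Cd$, passing to subsequences freely. Except in Supplement D, $\tau>0$ denotes the limit of the coherence. We write $a\ll b$ for $a/b\to0$.

A *near contact* is a pair with $|G_{ij}|\ge\tau-\varepsilon_d$, for a suitable sequence $\varepsilon_d\to0$. An index is *rich* if it has at least $d/2$ near contacts. The error terms in Supplements A, B and E are uniform over indices.

### A. Equilibrium Weights

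Given an index set $V$ and an odd function $g$, define for distinct $i,j\in V$

$$\sigma_{ij}=g(G_{ij}),\quad \omega_{ij}=|\sigma_{ij}|,\quad D_i=\sum_j\omega_{ij},\quad M_{ij}=-\sigma_{ij},\quad M_{ii}=\sum_j\sigma_{ij}G_{ij}.$$

**Lemma 2** *Suppose a sequence of local minimizers or stationary points as in Theorem 1 has coherence tending to $\tau>0$. Then there are configurations with coherence tending to $\tau$, sets $V$, numbers $\zeta>0$, and odd functions $g$ with $g(x)/x$ nonnegative and nondecreasing for $x>0$, such that:*

*(a) Every $i\in V$ has near contacts with at least $d/2$ rich indices, and $\omega_{ij}>0$ only on near contacts.*

*(b) $\|\sum_{j\in V}M_{ij}w_j\|\le\zeta$ for all $i\in V$.*

*(c) Let $S\subseteq V$. Let $A$ be skew-symmetric, with $Aw_i\cdot w_j=0$ whenever $i\in S$, $j\in V\setminus S$ and $\omega_{ij}>0$. Then*

$$\sum_{i,j\in S}M_{ij}\,Aw_i\cdot Aw_j\le\zeta\|A\|_F^2 .$$

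*(d) At least $d/2$ indices satisfy $D_i-M_{ii}\ge d\zeta$.*

*Proof.* Consider $\Phi=\sum_{i<j}\varphi(G_{ij})$ with $\varphi$ even, and take $g=\varphi'$. The spherical gradient of $\Phi$ in $w_i$ is $-\sum_jM_{ij}w_j$. Replacing $w_i$ by $e^{sA}w_i$ for $i\in S$ gives the second derivative

$$\sum_{i\in S,\,j\notin S}\big[\varphi''(G_{ij})(Aw_i\cdot w_j)^2-\sigma_{ij}\,Aw_i\cdot Aw_j\big].$$

At a stationary point, $\sum_{j\in S}M_{ij}w_j=\sum_{j\notin S}\sigma_{ij}w_j$ for $i\in S$. So second-order stationarity gives (b) and (c) with zero error. If the objective has further terms whose first two derivatives are at most $\zeta'$, the errors are at most $\operatorname{poly}(m)\zeta'$.

**Local minimizers of $\mu$.** The value $\mu$ is less than $1$, because configurations with coherence below $1$ are dense. Among local minimizers with this value, choose $\mathcal W$ with the fewest contacts. In a small closed ball around $\mathcal W$, every configuration of coherence at most $\mu$ is again such a minimizer. Its contacts are among those of $\mathcal W$, so they are the same.

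Let $V$ be the set of indices with a contact. Each $i\in V$ has at least $d-1$ contacts. Otherwise we could move $w_i$ in a direction orthogonal to itself and to its neighbors, removing its contacts.

Choose $\mu_0\in[\mu/2,\mu)$ above all absolute cosines of non-contacts. Shrink the ball so that no $|G_{ij}|$ equals $\mu_0$ in it. Put

$$\varphi(x)=(x^2-\mu_0^2)_++K(x^2-\mu^2)_+^3,$$

and let $\mathcal W_K$ minimize $\Phi(\mathcal W')+\|\mathcal W'-\mathcal W\|_F^4$ over the ball. The minimum is at most $\Phi(\mathcal W)$, which does not depend on $K$. Hence every limit point as $K\to\infty$ has coherence at most $\mu$. It has the same contacts as $\mathcal W$, so the first term of $\varphi$ alone contributes $\Phi(\mathcal W)$ in the limit. This forces $\mathcal W_K\to\mathcal W$.

For large $K$ the minimizer is therefore interior, and the first two derivatives of the quartic term are arbitrarily small. For each $d$, take $\mathcal W_K$ with $K$ large enough, $g=\varphi'$, and $\zeta=\mu(1-\mu)/(2d)$. Then (a)–(c) hold. Every original contact has $\omega_{ij}\ge\mu$ and $1-|G_{ij}|\ge(1-\mu)/2$. Since $D_i-M_{ii}=\sum_j\omega_{ij}(1-|G_{ij}|)$, (d) follows.

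**Stationary points of $R_p$.** Put $\gamma_{ij}=(|G_{ij}|/\mu)^{p-2}$. Scale $R_p$ so that $\varphi'(G_{ij})=\gamma_{ij}G_{ij}$ and $\varphi''(G_{ij})=(p-1)\gamma_{ij}$. Moving $w_i$ alone toward a unit vector $z\perp w_i$ gives

$$\sum_{j\ne i}\gamma_{ij}G_{ij}^2\le(p-1)\sum_{j\ne i}\gamma_{ij}(z\cdot w_j)^2.\tag{2}$$

Averaging over $z$ and applying Hölder's inequality gives $\mu^2\le m^{2/p}(p-1)/(d-1)$. Since $p\ge3$, this first yields $p=\Omega(d^{1/3})$. Then $m^{2/p}\to1$, so $p=\Omega(d)$.

Let $g$ equal $\varphi'$ where $(|x|/\mu)^{p-2}\ge e^{-\sqrt p}$, and zero elsewhere. Let $V$ consist of the endpoints of the retained pairs. The discarded terms have derivatives at most $pe^{-\sqrt p}$, so (b) and (c) hold with $\zeta=e^{-\sqrt p/2}$.

Suppose $\gamma_{ij}\ge e^{-s\sqrt p}$ for some $j$, where $s\in\{1,2\}$. Then at least $d/2$ indices $l$ have $\gamma_{il}\ge e^{-(s+1)\sqrt p}$. Otherwise a vector $z$ orthogonal to all these $w_l$ violates (2). Pairs with $\gamma_{il}\ge e^{-3\sqrt p}$ are near contacts, so applying this twice proves (a).

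Finally choose $i$ with $\max_j\gamma_{ij}=1$. Since $(z\cdot w_l)^2\le2(1-|G_{il}|)$, the same argument gives at least $d/2$ indices $l$ with $\gamma_{il}(1-|G_{il}|)\ge p^{-3}$. These indices satisfy (d). ∎

### B. Clusters

**Lemma 3** *Suppose the coherence tends to $\tau>0$ and every $i\in V$ has near contacts with at least $d/2$ rich indices. After sign changes, $V$ splits into boundedly many clusters $S_a$ with centers $c_a$, with the following properties. For $i\in S_a$, let $b_i$ be the projection of $w_i$ onto $c_a^\perp$.*

*(i) $\|c_a\|^2\to\tau$ and $|w_j\cdot c_a|\le\tau+o(1)$ for all $j$. For $i,j\in S_a$,*

$$w_i=c_a+b_i+o(1),\qquad b_i\cdot b_j=G_{ij}-\tau+o(1).$$

*(ii) For fixed $\eta>0$, large $d$ and any $\|v\|\le1$, at most $4/\eta^2$ indices in a cluster have $|b_i\cdot v|\ge\eta$.*

*(iii) With $O(1)$ exceptions, each index in $V$ has $O(1)$ near contacts in other clusters. In particular there are $O(d)$ near contacts between clusters.*

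*(iv) If $V$ contains every index, each cluster has at least $d/4$ members.*

*Proof.* A signed mean $c$ of $N$ distinct components satisfies $\|c\|^2\le\mu+1/N$, and $|c\cdot w_j|\le\mu+1/N$ for all $j$. Hence if two such means with $N\to\infty$ have inner product at least $\tau-o(1)$, they differ by $o(1)$ and have squared norm $\tau+o(1)$.

Fix $i\in V$, and sign its rich neighbors so that their cosines with $w_i$ are positive. By Ramsey's theorem, some $N\to\infty$ of them have all pairwise cosines in an interval of length $o(1)$. Call this set $X$ and its mean $c^{(i)}$. Then $w_i\cdot c^{(i)}=\tau+o(1)$. The centered Gram matrix of $X$ has operator norm $o(N)$. So for some $\eta_d\to0$ and all unit vectors $v$,

$$\frac1N\sum_{j\in X}\big((w_j-c^{(i)})\cdot v\big)^2\le\eta_d^4 .$$

Let $Y_i=\{l:|w_l\cdot c^{(i)}|\ge\tau-\varepsilon_d-\eta_d\}$. An index outside $Y_i$ has at most $\eta_d^2N$ near contacts in $X$. The members of $X$ are rich, so $Nd/2\le N|Y_i|+m\eta_d^2N$. Thus $|Y_i|\ge d/3$.

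By the first paragraph, the mean of any $\sqrt d/2$ or more of the vectors $\operatorname{sgn}(w_l\cdot c^{(i)})w_l$, $l\in Y_i$, is $c^{(i)}+o(1)$, and $\|c^{(i)}\|^2\to\tau$. Therefore $|Y_i\cap Y_{i'}|\ge\sqrt d$ implies $c^{(i)}=\pm c^{(i')}+o(1)$.

A maximal family of sets $Y_i$ with pairwise intersections smaller than $\sqrt d$ has at most $3C$ members. Take their centers, pass to a subsequence on which their inner products converge, and merge centers that agree up to sign in the limit. Assign each index to its center and adjust its sign. This proves (i). It also gives a fixed $\eta_0>0$ with $|c_a\cdot c_{a'}|\le\tau-4\eta_0$ for $a\ne a'$.

Distinct indices in a cluster have $b_i\cdot b_j\le o(1)$. If $N$ of them have $b_i\cdot v\ge\eta$, then $N^2\eta^2\le\|\sum b_i\|^2\le N+o(N^2)$. Applying this to $v$ and $-v$ proves (ii).

By (ii), all but $O(1)$ indices $i\in S_a$ have $|w_i\cdot c_{a'}|\le\tau-2\eta_0$ for all $a'\ne a$. A near contact $j\in S_{a'}$ of such an index has $|w_i\cdot b_j|\ge\eta_0$, so (ii) gives (iii). The same bound shows that only $O(1)$ members of the set $Y_i$ belonging to $c_a$ are assigned to other clusters. This proves (iv). ∎

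### C. Proof of the Upper Bound in Theorem 1

Suppose $\tau>1/3$, and apply Lemmas 2 and 3. Sign changes preserve the conclusions of Lemma 2.

If $\tau=1$, then $w_i=c_a+o(1)$ on $S_a$. So no weight joins different clusters, and $\sigma_{ij}\ge0$ within each. Take the inner product of (b) with $c_a$ and sum over $i\in S_a$ and over $a$. This gives $\sum_{i\in V}(D_i-M_{ii})\le2m\zeta$, contradicting (d). Hence $1/3<\tau<1$.

Choose a cluster $S$, with center $c$, containing unboundedly many indices from (d). Number its members $1,2,\dots$ by decreasing $D_i$. Then $D_i\ge d\zeta$ for each fixed $i$ and large $d$. Within $S$ we have

$$G_{ij}\ge2\tau-1-o(1).\tag{3}$$

Since $2\tau-1>-\tau$, it follows that $M_{ij}=-\omega_{ij}$ for distinct $i,j\in S$. Also $M_{ii}=(\tau+o(1))D_i$. Define

$$h(x)=\sum_{i,j\in S}M_{ij}(w_i\cdot x)(w_j\cdot x)=x^\top Hx,\qquad \Theta_t=\sum_{i\in S,\ i>t}D_i .$$

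The left side of (c) equals $\operatorname{tr}(HA^\top A)$. For vectors $a$ indexed by $S$,

$$|a^\top Ma|\le2\sum_iD_ia_i^2.\tag{4}$$

By Lemma 3(ii), for fixed $\eta>0$ and large $d$,

$$\sum_{i>t}D_i(b_i\cdot x)^2\le\big(4\eta^{-2}D_{t+1}+\eta^2\Theta_t\big)\|x\|^2.\tag{5}$$

**Lemma 4** *A subspace whose nonzero vectors satisfy $h(x)>\zeta\|x\|^2$ has dimension $O(\sqrt d)$. Moreover, there is a constant $r$ such that, for every fixed $t$ and large $d$, no $r$-dimensional subspace has $h(x)\ge7(\Theta_t/d)\|x\|^2$ throughout.*

*Proof.* By Lemma 3(iii), the hypothesis of (c) consists of at most $C_1d$ linear conditions on $A$. Let $X$ be a subspace of the first kind. If $\binom{\dim X}2>C_1d$, some nonzero skew-symmetric $A$ with range in $X$ meets these conditions. It violates (c).

Take an integer $r>3C_1$, put $\theta=\Theta_t/d\ge\zeta$, and suppose $X$ is an $r$-dimensional subspace of the second kind. The matrix $\sum_{i>t}D_iw_iw_i^\top$ has trace $\Theta_t$, so at most $d/2$ of its eigenvalues exceed $2\theta$. By (4), there is a subspace $Z$ of dimension at least $d/3$, orthogonal to $X$ and to $w_1,\dots,w_t$, on which $h(z)\ge-4\theta\|z\|^2$.

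Consider linear maps $B:X\to Z$, extended by zero on $X^\perp$. Since $rd/3>C_1d$, some nonzero $B$ makes $A=B-B^\top$ meet the conditions. Then $A^\top A=B^\top B+BB^\top$, so

$$\operatorname{tr}(HA^\top A)\ge(7-4)\theta\|B\|_F^2>\zeta\|A\|_F^2 .$$

This again violates (c). ∎

We will also use a version of the rank bound of Fan & Hoffman (1954).

**Lemma 5** *A symmetric matrix $N$ has at least $\sum_{i:N_{ii}>0}N_{ii}^2/\sum_jN_{ij}^2$ positive eigenvalues.*

*Proof.* Put $\rho_i=(N_{ii})_+/\sum_jN_{ij}^2$, with $\rho_i=0$ for a zero row, and $B_{ij}=\sqrt{\rho_i\rho_j}\,N_{ij}$. Since $2\lambda-\lambda^2\le\mathbf 1_{\lambda>0}$, the matrix $B$, and hence $N$, has at least $\operatorname{tr}(2B-B^2)$ positive eigenvalues. Using $2\rho_i\rho_j\le\rho_i^2+\rho_j^2$, this trace is at least $\sum_i(2\rho_iN_{ii}-\rho_i^2\sum_jN_{ij}^2)$, which is the stated sum. ∎

By a diagonal argument, assume that each of the countably many inner products and ratios used below converges for fixed indices, possibly to infinity. Let $u_1,u_2,\dots$ be vectors in a Hilbert space with $u_i\cdot u_j=\lim b_i\cdot b_j$. Then

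$$\|u_i\|^2=1-\tau,\qquad u_i\cdot u_j\le0\quad(i\ne j).$$

The counting argument of Lemma 3(ii) shows that $u_i\to0$ weakly. In particular these vectors span an infinite-dimensional space.

Call $t$ a *gap* if $D_{t+1}\ll D_t$. We contradict Lemma 4 in three exhaustive cases.

#### Case 1: $D_{t+1}\ll\Theta_t$ for some $t$

Put $H'=\sum_{i,j>t}M_{ij}b_ib_j^\top$. By Lemma 3(i),

$$\operatorname{tr}H'\ge(\tau(1-\tau)-o(1))\Theta_t .$$

By (4) and (5), $\|H'\|=o(\Theta_t)$. The quadratic form of $H'$ agrees with $h$ on the orthogonal complement of $c,w_1,\dots,w_t$. So Lemma 4 shows that $H'$ has $O(1)$ eigenvalues above $7\Theta_t/d$ and $O(\sqrt d)$ eigenvalues above $\zeta$. Since $d\zeta\le D_{t+1}$,

$$\operatorname{tr}H'\le o(\Theta_t)+O(\Theta_t/\sqrt d)+d\zeta=o(\Theta_t).$$

This is a contradiction. In the remaining cases, $\Theta_t=O(D_{t+1})$ for every fixed $t$.

#### Case 2: finitely many gaps

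Let $t_0$ be the last gap, or $0$ if there is none. Rescale the weights and $\zeta$ so that $D_{t_0+1}=1$. For $i,j>t_0$, denote the limits of $D_i$ and $M_{ij}$ by $\bar D_i$ and $\bar M_{ij}$. The $\bar D_i$ are positive and summable, $\bar M_{ii}=\tau\bar D_i$, and $\bar M_{ij}\le0$ for $i\ne j$.

On the closed span of the $u_i$ with $i>t_0$, put $a(x)=(u_i\cdot x)_{i>t_0}$ and $\bar h(x)=a(x)^\top\bar Ma(x)$. By (4), $\bar M$ is a bounded form for the norm $\|a\|_{\bar D}^2=\sum\bar D_ia_i^2$.

Fix $t>t_0$, and let $\tilde u_i$ be the projection of $u_i$ onto the orthogonal complement of $u_{t_0+1},\dots,u_t$. The $\tilde u_i$ are not all zero. They still have nonpositive mutual inner products: projecting off one nonzero member $u_l$ subtracts $(u_i\cdot u_l)(u_j\cdot u_l)/\|u_l\|^2\ge0$, and we can repeat this step. Summing over an orthonormal basis $(e_s)$ of the complement gives

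$$\sum_s\bar h(e_s)=\sum_{i,j}\bar M_{ij}\,\tilde u_i\cdot\tilde u_j\ge\tau\sum_i\bar D_i\|\tilde u_i\|^2=\tau\sum_s\|a(e_s)\|_{\bar D}^2>0 .$$

All these sums converge absolutely. Hence there is $x_t$ with $\|a(x_t)\|_{\bar D}=1$, with $\bar h(x_t)\ge\tau$, and with $a(x_t)$ vanishing on all indices up to $t$.

As $t\to\infty$, the vectors $a(x_t)$ tend weakly to zero. We can therefore successively choose $r+t_0$ of them with arbitrarily small cross terms under $\bar M$. So $\bar h$ is positive definite on a subspace of dimension $r+t_0$. By continuity, we may take this subspace to be spanned by finite combinations of the $u_i$.

Form the same combinations of the $b_i$. On them, the form $\sum_{i,j>t_0}M_{ij}(b_i\cdot x)(b_j\cdot x)$ converges to $\bar h$. Indeed, each term converges, and the tails are uniformly small by (4) and (5), because $\Theta_{t_0}=O(1)$ and $\bar D_t\to0$.

Now intersect with the orthogonal complement of $w_1,\dots,w_{t_0}$. We obtain an $r$-dimensional subspace on which $h(x)/\|x\|^2$ is bounded below by a positive constant. Since $\Theta_{t_0}/d\to0$, this contradicts Lemma 4.

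#### Case 3: infinitely many gaps

Throughout this case $t$ is a fixed gap, so $\zeta\le\Theta_t\ll D_t$. Let $M_t$ be the leading $t\times t$ block of $M$. For $x\perp c$ and $a=(b_i\cdot x)_{i\le t}$,

$$h(x)\ge a^\top M_ta-2\Theta_t\|x\|^2.\tag{6}$$

Let $n_t$ be the number of eigenvalues of $M_t$ whose ratio to $\Theta_t$ tends to $+\infty$. Let $k_t=t-\dim\operatorname{span}(u_1,\dots,u_t)$. The map $x\mapsto a$ has $t-k_t$ singular values bounded away from zero. The image of the corresponding singular subspace meets the top $n_t$-dimensional eigenspace of $M_t$ in dimension at least $n_t-k_t$. So (6) and Lemma 4 give

$$n_t<k_t+r\quad\text{for every gap }t.\tag{7}$$

**Step 1: almost all indices are antipodal.** Call $i$ *antipodal* if $u_i=-u_{i'}$ for some $i'$. Then $u_i$ is orthogonal to all the remaining vectors.

Join $i,j\le t$ when $u_i\cdot u_j<0$. Different connected components are orthogonal. By the Perron–Frobenius theorem, the Gram matrix of each component has corank at most one. A singular component is either an antipodal pair, or has at least three members and no antipodal member. If $q_t$ of the first $t$ indices are not antipodal, then

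$$k_t\le\frac{t-q_t}2+\frac{q_t}3\le\frac t2.\tag{8}$$

For $i,j\in S$, put $P_{ij}=\lim\omega_{ij}/D_i$ and $\pi_i=\lim\sum_{j\in S}\omega_{ij}/D_i$. Dividing (b) by $D_i$ gives

$$\tau w_i=\sum_{j\in V}\frac{\sigma_{ij}}{D_i}w_j+o(1).\tag{9}$$

We draw three consequences.

- If $P_{il}>0$, the inner product of (9) with $w_l$ gives $\tau^2\ge P_{il}-\tau(1-P_{il})$. So $P_{il}\le\tau$.
- The inner product with $c$ gives $\tau\ge\pi_i-(1-\pi_i)$. So $\pi_i\le(1+\tau)/2$.
- If $i$ is antipodal, then $2c=w_i+w_{i'}+o(1)$. Every near contact $j\notin S$ of $i$ then has $\operatorname{sgn}(G_{ij})\,w_j\cdot c\ge-o(1)$. The inner product with $c$ now gives $\pi_i\le\tau$.

Apply Lemma 5 to $M_t-\xi I$, where $\Theta_t\ll\xi\ll D_t$. In the limit, row $i$ contributes

$$\frac{\tau^2}{\tau^2+\sum_{j\le t,\,j\ne i}P_{ij}^2}\ge\frac{\tau}{\tau+\pi_i}.$$

Consequently

$$n_t\ge\frac{t-q_t}2+\frac{2\tau}{3\tau+1}\,q_t .$$

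Since $\tau>1/3$, the last coefficient exceeds $1/3$. By (7) and (8), $q_t$ is bounded independently of $t$. Fix a gap $t_0$ beyond which all indices are antipodal.

**Step 2: almost all indices lie in tight pairs.** The matrices with entries $M_{ij}/\sqrt{D_iD_j}$ converge entrywise to $\tau I-\hat P$, where $\hat P_{ij}=\sqrt{P_{ij}P_{ji}}$ and $\hat P_{ii}=0$. The number of positive eigenvalues of the leading $t\times t$ block of this limit is at most $n_t$.

The matrix $\hat P$ vanishes across gaps, so its connected components are finite. On a component beyond $t_0$, it is similar to the restriction of $P$, whose row sums are at most $\tau$. By Perron–Frobenius, $\tau I-\hat P$ is positive semidefinite there, with corank at most one.

A component of size $s$ therefore supplies at least $(s+1)/2$ positive eigenvalues, with one exception. The exception is a *tight pair* $\{i,l\}$, meaning $P_{il}=P_{li}=\tau$, which supplies one. By (7) and (8), only finitely many components are not tight pairs. Enlarge the gap $t_0$ so that all later indices lie in tight pairs.

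**Step 3: an estimate for one tight pair.** Let $e=\{i,l\}$ be a tight pair beyond $t_0$. Put $D_e=D_i$ and

$$\delta_e=\sum_{j\in S\setminus e}(\omega_{ij}+\omega_{lj}).$$

Then $D_l/D_e\to1$. Also $\delta_e\ll D_e$, because $\pi_i,\pi_l\le\tau$. Let $y_e$ and $z_e$ be the sum and the difference of the coordinate vectors $i$ and $l$. We have $z_e^\top Mz_e=(4\tau+o(1))D_e$.

For $j\in V\setminus e$, write $s_j=G_{ij}$ and $s_j'=-G_{lj}$. Add and subtract the relations (b) at $i$ and $l$, and take inner products with $w_i+w_l$. This gives $y_e^\top My_e=Q+O(\zeta)$ and $z_e^\top My_e=Q'+O(\zeta)$, where

$$Q=\frac{\sum_j(g(s_j)-g(s_j'))(s_j-s_j')}{1+G_{il}},\qquad Q'=\frac{\sum_j(g(s_j)+g(s_j'))(s_j-s_j')}{1+G_{il}}.$$

Every term of $Q$ is nonnegative, since $g$ is nondecreasing. If $j\in S$ and $\omega_{ij}+\omega_{lj}>0$, then (3) gives $s_j-s_j'\ge3\tau-1-o(1)$. Hence $Q\ge(3\tau-1)\delta_e/2$ for large $d$.

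For $|s|,|s'|\le\mu$ we have

$$|g(s)+g(s')|\,|s-s'|\le2\mu\,|g(s)-g(s')| .$$

This is immediate when $s$ and $s'$ have opposite signs. When their signs agree, it follows from the monotonicity of $g(x)/x$. Cauchy–Schwarz now gives

$$Q'^2\le\frac{2\mu(D_i+D_l)}{1+G_{il}}\,Q\le\frac34\,(z_e^\top Mz_e)\,Q$$

for large $d$, since $1/(1+\tau)<3/4$. So for some $\kappa>0$ depending only on $\tau$,

$$(\alpha y_e+\beta z_e)^\top M(\alpha y_e+\beta z_e)\ge\kappa(\delta_e\alpha^2+D_e\beta^2)-O(\zeta)(\alpha^2+\beta^2).\tag{10}$$

**Step 4: the contradiction.** Fix a gap $t>t_0$. Write a vector supported on $(t_0,t]$ as $a=\sum_e(\alpha_ey_e+\beta_ez_e)$. By (10),

$$a^\top M_ta\ge N(\alpha,\beta)-O(\zeta)\|a\|^2 .$$

Here the quadratic form $N$ has diagonal entries $\kappa\delta_e$ and $\kappa D_e$. Its other entries come from weights between different pairs. In either row belonging to $e$, their absolute values sum to at most $2\delta_e$.

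Call $e\subseteq(t_0,t]$ *linked* if $\Theta_t\ll\delta_e$, and let $\ell_t$ be the number of linked pairs. Choose $\xi$ with $\Theta_t\ll\xi\ll D_t$ and with $\xi\ll\delta_e$ for every linked pair. Apply Lemma 5 to $N-\xi I$. In the limit, each $\beta$-row contributes $1$, and each linked $\alpha$-row contributes at least $\kappa^2/(\kappa^2+4)$. Therefore

$$n_t\ge\frac{t-t_0}2+\frac{\kappa^2}{\kappa^2+4}\,\ell_t .$$

By (7) and (8), $\ell_t\le\ell$ for a constant $\ell$ independent of $t$.

Restrict $x\perp c$ further by requiring $b_i\cdot x=0$ for $i\le t_0$ and for all $i$ in linked pairs. These are at most $t_0+2\ell$ conditions. Every remaining pair has $\delta_e=O(\Theta_t)$. So (6) and (10) give, for such $x$,

$$h(x)\ge\frac{\kappa D_t}4\sum_{\{i,l\}\subseteq(t_0,t]\ \text{tight}}\big((b_i-b_l)\cdot x\big)^2-O(\Theta_t)\|x\|^2.\tag{11}$$

Over tight pairs, the vectors $u_i-u_l$ have squared norm at least $2(1-\tau)$ and tend weakly to zero. They therefore span an infinite-dimensional space. Choose the gap $t$ so that those with $i,l\in(t_0,t]$ span at least $r+t_0+2\ell$ dimensions.

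After the restrictions, there remains an $r$-dimensional subspace on which the sum in (11) is at least a positive constant times $\|x\|^2$. Since $\Theta_t\ll D_t$, this contradicts Lemma 4. All three cases are impossible, which proves the upper bound. ∎

### D. Sharpness in Theorem 1 and Proof of Theorem 2

Put $\eta=4\sqrt{\log d/d}$. A uniformly random unit vector $z$ satisfies $\Pr(|z\cdot v|>\eta)\le2d^{-8}$ for each unit vector $v$. So for large $d$, any $O(d)$ unit vectors can be supplemented by $m$ new ones such that every cosine involving a new vector is at most $\eta$ in absolute value.

Suppose $m\ge2d-2$, and extend $\mathcal W_{2,d-1}$ in this way to $m$ components. By Lemma 1, the result is a local minimizer of value $1/3$. Consider the configurations in $\mathcal F_{1/3}$ whose first $2d-2$ components have the Gram matrix of $\mathcal W_{2,d-1}$. By Lemma 1 they form a nonempty subset that is both open and closed. It omits the configurations of coherence at most $\eta$. Hence $\mathcal F_{1/3}$ is disconnected.

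Now fix $\tau>1/3$ and $\tau'\in(1/3,\tau)$. The set $\mathcal F_\tau$ is compact and semialgebraic. It therefore has finitely many connected components, each compact, relatively open and path-connected (Bochnak et al., 1998). A minimizer of $\mu$ on a component is a local minimizer of $\mu$. By Theorem 1, every component contains a configuration of coherence at most $\tau'$.

Take two such configurations, and choose new vectors $z_1,\dots,z_m$ as above for both at once. Starting from either one, follow the normalized vectors $w_i\cos s+z_i\sin s$ for $0\le s\le\pi/2$. The coherence stays at most $(\tau'+2\eta)/(1-\eta)<\tau$. Both paths end at the same configuration, so $\mathcal F_\tau$ is path-connected.

Finally, no configuration of coherence $\tau$ is a local minimizer. Each is therefore a limit of configurations with smaller coherence. ∎

### E. Proof of Theorem 3

Take a sequence of rigid counterexamples with coherence tending to $\tau>0$.

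**Equilibrium.** Each $w_i$, together with its contact neighbors, spans $\mathbb R^d$. Otherwise we could move $w_i$ alone in a direction orthogonal to all of them, and (1) would hold. The corresponding matrix $A$ would be nonzero, skew-symmetric and zero on a hyperplane, which is impossible. So every index has at least $d-1$ contacts, and Lemma 3 applies to all indices.

By rigidity, every solution of (1) satisfies it with equality. Stiemke's theorem of the alternative then gives strictly positive weights on the contacts under which their gradients sum to zero. Normalizing these weights at each index gives

$$\mu w_i=\sum_jP_{ij}\operatorname{sgn}(G_{ij})\,w_j,\qquad\sum_jP_{ij}=1,\tag{12}$$

with $P_{ij}>0$ exactly on contacts.

**There is one cluster.** By Lemma 3(iii) and (iv), every cluster has a member with $O(1)$ contacts outside it. So every cluster spans a subspace of codimension $O(1)$.

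Suppose there are two clusters $S_1,S_2$, and let $Z$ be the intersection of their spans. There are $O(d)$ contacts leaving $S_1$, while the skew-symmetric matrices with range in $Z$ form a space of dimension $\Omega(d^2)$. Some nonzero such $A$ therefore has $Aw_i\cdot w_j=0$ on all these contacts.

The velocities $Aw_i$ on $S_1$ and $0$ elsewhere satisfy (1). By rigidity they come from a single linear map. That map equals both $A$ and $0$ on $Z$, a contradiction. Let $c$ be the center of the only cluster.

If $\tau=1$, all contacts have positive sign. Take the inner product of (12) with $c$ at an index minimizing $w_i\cdot c>0$. This gives $\mu\ge1$, a contradiction. So $\tau<1$.

**The groups.** Put $u_i=(w_i-c)/\sqrt{1-\tau}$ and $\lambda=(1-\tau)/(2\tau)$. Then $\|u_i\|\to1$, and $u_i\cdot u_j\le o(1)$ for $i\ne j$. Let $N(i)$ be the set of $j$ with $G_{ij}=-\mu$. For these $j$, $u_i\cdot u_j=-1/\lambda+o(1)$. The inner product of (12) with $c$ gives

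$$\sum_{j\in N(i)}P_{ij}=\frac{1-\tau}2+o(1)=\lambda\tau+o(1).\tag{13}$$

Removing the multiples of $c$ from (12) now gives

$$\tau u_i+\sum_{j\in N(i)}P_{ij}u_j=\sum_{j:\,G_{ij}=\mu}P_{ij}u_j+o(1).$$

The two sides are nonnegative combinations over disjoint index sets, so their inner product is at most $o(1)$. Since they also agree up to $o(1)$, both tend to zero:

$$\tau u_i+\sum_{j\in N(i)}P_{ij}u_j=o(1).\tag{14}$$

For $l\in N(i)$, the inner product of (14) with $u_l$ gives $P_{il}\ge\tau/\lambda-o(1)$. For $l\notin N(i)\cup\{i\}$, it then gives $u_j\cdot u_l=o(1)$ for every $j\in N(i)$, so $l\notin N(j)$. Thus the sets $N(i)\cup\{i\}$ partition the indices into groups whose internal cosines all equal $-\mu$.

Take the inner product of (14) with $u_l$, $l\in N(i)$, once more, and use (13):

$$P_{il}-\frac{\tau+\lambda\tau-P_{il}}\lambda=o(1).$$

Hence $P_{il}=\tau+o(1)$, and (13) gives $|N(i)|=\lambda+o(1)$. So $\lambda$ is a positive integer $k-1$. All groups have size $k$ for large $d$, and $\tau=1/(2k-1)$. By (14), every group mean is $c+o(1)$. The configurations therefore satisfy the theorem for large $d$, a contradiction. ∎
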